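\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PL}{\mathbf{P}_{\mathrm{Leb}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hu}{\hat\upsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ltop}{\lambda_{\mathrm{top}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Arbitrarily Small Feedback for Incremental Stability]{Arbitrarily Small Feedback for Incremental Stability of Damped Stochastic Hamiltonian Systems with Jumps}
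\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Backstepping enforces incremental stability of a stochastic Hamiltonian system by overpowering its dynamics. We ask how much force is really needed. We consider fully actuated, strictly damped, mean-square dissipative systems with constant inertia, smooth coefficients with bounded derivatives, jumps, and bounded nondegenerate Brownian forcing of the momenta. For each such system we construct a smooth static feedback of arbitrarily small amplitude that makes the top Lyapunov exponent negative, however large it was before. Under an irreducibility condition on pairs of trajectories, one such feedback gives incremental input-to-state stability in every moment, in the coordinate invariant sense of Jagtap and Zamani, for bounded inputs acting in an arbitrarily large bounded region. A randomly shaken pendulum illustrates the result. It also shows that small feedback can fail to make the exponent negative once noise acts on the position as well.
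\end{abstract}

\maketitle

\section{Introduction}
A system is incrementally stable when its trajectories forget their initial states and depend robustly on the input \cite{Angeli}. For stochastic systems one compares trajectories driven by the same noise, and the property then underlies the construction of symbolic models \cite{ZamaniSymbolic}.

Jagtap and Zamani \cite{JZ} introduced a coordinate invariant version of this property and enforced it by backstepping for stochastic Hamiltonian systems with jumps. Their controller cancels the natural forces and adds a spring and a damper strong enough to dominate the noise, with gains that grow exponentially in the order of the moment. Recent work includes backstepping for stochastic input-to-state stability \cite{Moldenhauer} and incremental stabilization of partially unknown deterministic systems \cite{Sangeerth}.

Some systems need no controller, because the common noise already synchronizes them \cite{FGS,Newman,Koo}. In damped Hamiltonian systems, however, noise can create a positive Lyapunov exponent \cite{Baxendale}. Deterministic chaos can be suppressed by very small controls that hold the state near a periodic orbit \cite{OGY}, but no bounded control can hold the state there against a nondegenerate Brownian force. It is therefore natural to expect that a noisy chaotic system cannot be made incrementally stable below some positive control amplitude. We know of no work on this threshold.

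The purpose of this paper is to show that, for a broad class of the systems in \cite{JZ}, the threshold is zero. We assume smooth coefficients with bounded derivatives, bounded nondegenerate Brownian forcing, damping of rate at least $\mu>0$, mean-square dissipativity, and bounded inputs. Theorem \ref{main} then gives a smooth, compactly supported, static feedback of amplitude at most $\varepsilon$ whose top Lyapunov exponent is at most $-\mu/2+\varepsilon$. If the noise can also bring any two uncontrolled trajectories close together, in the sense of (A4) below, one obtains global incremental input-to-state stability in all moments, with the input cut off outside a large ball. For isotropic linear damping, the value $-\mu/2$ cannot be improved by feedbacks of fixed support and vanishing amplitude (Corollary \ref{sharp}). The Hamiltonian structure is essential: in the case study, position noise of any intensity creates a positive threshold for changing the sign of the exponent (Proposition \ref{elliptic}).

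The feedback is a fine sawtooth in the position, with a phase that depends on the momentum. Nearby trajectories feel its slope as a stiff spring. Ordinarily the steep edges of the teeth would cancel this effect, but the phase can be chosen so that most trajectories never meet an edge.

Several ingredients have precedents. Small functions whose gradient is prescribed off a small set occur in Alberti's theorem \cite{Alberti}; here the exceptional set must be missed by entire trajectories. Our choice of phase is a Kakeya-type construction in the spirit of \cite{Sawyer}, obtained from a critical branching recursion as in \cite{PS}; see \cite{KW} for polar sets in the related parabolic setting. The large momentum derivative of the feedback is controlled by an estimate of Davie's type \cite{Davie}, proved by time reversal as in \cite{LZ,Shaposhnikov}. The passage from local to global contraction adapts the weak Harris argument of \cite{HMS}. The collapse of the exponents recalls the Ma\~n\'e--Bochi theorem \cite{Bochi}, although both the topology and the mechanism are different.

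Section \ref{II} introduces the systems and the stability notion, Section \ref{III} contains the design, and Section \ref{IV} treats the pendulum.

\section{Stochastic Control Systems}\label{II}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum norm, and $\br x=(1+\|x\|^2)^{1/2}$. Balls are open, and $B_R$ is the ball of radius $R$ about the origin of $\R^{2n}$. The symbol $C_c^\infty$ denotes smooth functions of compact support. The derivative of $\sigma$ in the direction $z$ is $\partial_q\sigma[z]$, and $\sigma^+=\sigma^T(\sigma\sigma^T)^{-1}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Positive constants $C$ and $c$ may change from line to line.

\subsection{Stochastic Hamiltonian systems with jumps}
Let $W$ be an $r$-dimensional Brownian motion and $P$ an independent vector of independent Poisson processes with constant rates, relative to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The systems of \cite{JZ} are
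\begin{equation}\label{plant}
\dd q=M^{-1}(q)p\dd t,\qquad
\dd p=\big(\eta(q,p)+G(q)\upsilon\big)\dd t+\sigma(q)\dd W_t+\rho(q)\dd P_t .
\end{equation}
Here $q,p\in\R^n$, the force $\eta=-\partial_qH+b$ comes from a Hamiltonian $H$ and a damping term $b$, and $G$ is smooth and invertible. In \cite{JZ} the map $M^{-1}(q)p$ is assumed globally Lipschitz. Letting $\|p\|\to\infty$ shows that $M$ is then constant, and we use linear coordinates in which $M=I_n$. Our standing assumptions are the following.
\begin{itemize}
\item[(A1)] The maps $\eta,\sigma,\rho$ are smooth, with bounded derivatives of every positive order. Moreover, $\sigma$ is bounded and $\sigma\sigma^T\succeq cI_n$.
\item[(A2)] There is $\mu>0$ such that $z^T\partial_p\eta(x)z\le-\mu\|z\|^2$ for all $x$ and $z$.
\item[(A3)] There is a positive definite quadratic form $U$ with $\mathcal L_0U\le-cU+C$, where $\mathcal L_0$ is the generator of \eqref{plant} for $\upsilon=0$.
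\end{itemize}

Fix any $\bar u\ge0$. An \emph{input} is a progressively measurable process $\hu$ with $\|\hu\|_\infty\le\bar u$. We use control laws
\begin{equation}\label{law}
\upsilon=G^{-1}(q)\big(u(q,p)+\zeta(q,p)\hu\big),
\end{equation}
where $u\in C_c^\infty$, $\|u\|_\infty\le1$, and $\zeta$ is either $1$ or a $[0,1]$-valued function in $C_c^\infty$. The closed-loop state $\xi=(q,p)$ satisfies
\begin{equation}\label{loop}
\dd q=p\dd t,\qquad
\dd p=\big(\eta(\xi)+u(\xi)+\zeta(\xi)\hu\big)\dd t+\sigma(q)\dd W_t+\rho(q)\dd P_t .
\end{equation}
We write $\xi_{a\hu}(t)$, or simply $\xi_t$, for the solution starting at $a$. The \emph{tangent process} $v_t=(v^q_t,v^p_t)=(\partial_x\xi_t)v_0$, with $v_0\neq0$, is the derivative with respect to the initial state $x$, the input being held fixed.

All estimates and hypotheses are understood uniformly over inputs and filtered probability spaces. We write them for deterministic initial states. They also hold conditionally on $\mathcal F_0$, so they can be restarted at bounded stopping times.

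We record four elementary facts. First, (A3) gives
\begin{equation}\label{moment}
\EE\br{\xi_t}^2\le C\big(1+e^{-ct}\br x^2\big),
\end{equation}
with constants independent of $u$ and $\zeta$. Second, for a fixed control law, $\log\br{\xi_t}$ and $\log\|v_t\|$ have bounded drift, diffusion and jump coefficients. For the jumps, note that the shear $(q,p)\mapsto(q,p+\rho(q)e_i)$ and its inverse are both Lipschitz. The oscillations of these two processes over a bounded interval therefore have all exponential moments, uniformly in $x$ and $v_0$. Third, for a fixed control law, solutions from $x$ and $x'=x+v_0$ with a common input satisfy the usual Gronwall estimates
\begin{equation}\label{taylor}
\EE\|\xi'_t-\xi_t\|^2\le C_T\|v_0\|^2,\qquad
\EE\|\xi'_t-\xi_t-v_t\|^2\le C_T\|v_0\|^4\qquad(t\le T).
\end{equation}
Fourth, between jumps the substitution $\tilde p=p-\sigma(q)W_t$ turns \eqref{loop} into the ordinary differential equation
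\begin{equation}\label{pathwise}
\dot q=\tilde p+\sigma(q)W_t,\qquad
\dot{\tilde p}=\eta(\xi)+u(\xi)+\zeta(\xi)\hu-\partial_q\sigma[p]\,W_t .
\end{equation}
In particular, the solutions form a flow of diffeomorphisms. The two contributions of $\sigma$ to the divergence of \eqref{pathwise} cancel, and shears preserve volume. Hence, for $\hu=0$,
\begin{equation}\label{det}
\log\det\partial_x\xi_t=\int_0^t\Tr\partial_p(\eta+u)(\xi_s)\dd s .
\end{equation}

\subsection{Incremental stability}
The following notion is taken from \cite[Definition 2.2]{JZ}.

\begin{definition}\label{defISS}
Let $k\ge1$. System \eqref{loop} is $\delta_\exists$-ISS-M$_k$ if, for some metric $\mathbf d$, some $\beta\in\mathcal{KL}$ and some $\gamma\in\mathcal K_\infty$, the inequality
\[
\EE\big[\mathbf d(\xi_{a\hu}(t),\xi_{a'\hu'}(t))^k\big]\le
\beta\big(\EE[\mathbf d(a,a')^k],t\big)+\gamma\big(\EE\|\hu-\hu'\|_\infty^k\big)
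\]
holds for all $t\ge0$, all $\mathcal F_0$-measurable $a,a'$, and all inputs $\hu,\hu'$.
\end{definition}

Its infinitesimal counterpart is negativity of the \emph{top Lyapunov exponent}
\[
\ltop=\limsup_{t\to\infty}t^{-1}\log\|\partial_x\xi_t\| .
\]
To pass from the exponent to a global statement, distant trajectories must be able to approach each other; compare \cite{FGS,Newman}. We use the following condition on the system without feedback, that is, with $u=0$ and $\zeta=1$.
\begin{itemize}
\item[(A4)] For every $R_1$ there is $R_2$ with the following property. For every $\ell>0$ there are $T,c>0$ such that two solutions starting in $B_{R_1}$ with a common input have probability at least $c$ of coming within distance $\ell$ before time $T$ and before either leaves $B_{R_2}$.
\end{itemize}
The probability $c$ may be extremely small, so (A4) is compatible with chaos. It can be checked with the following support lemma.

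\begin{lemma}\label{support}
Fix a control law and $K,T,\delta>0$. There is $c>0$ such that the following holds for every input and every progressively measurable $w$ with $\|w\|_\infty\le K$. With probability at least $c$, all solutions of \eqref{loop} starting in $B_K$ remain, during $[0,T]$, within $\delta$ of the corresponding solutions of
\begin{equation}\label{ode}
\dot q=p,\qquad\dot p=\eta+u+\zeta\hu+\sigma(q)w .
\end{equation}
\end{lemma}

\begin{proof}
Put $\widetilde W_t=W_t-\int_0^tw\dd s$. For any $\delta'>0$, Girsanov's theorem and the Cauchy--Schwarz inequality give a uniform positive lower bound on the probability that $P_T=0$ and $\sup_{t\le T}\|\widetilde W_t\|\le\delta'$. On this event, as in \eqref{pathwise}, the pair $(q,p-\sigma(q)\widetilde W)$ solves \eqref{ode} up to an error that is $O(\delta')$ on bounded sets. Gronwall's inequality gives the claim for small $\delta'$.
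\end{proof}

\begin{remark}\label{check}
By Lemma \ref{support}, (A4) holds if, for one constant $w$, the solutions of \eqref{ode} with $u=0$ and $\zeta=1$ are bounded and converge to each other, uniformly over inputs and bounded sets of initial states. Two cases are worth noting.

(a) The noise-free system is incrementally input-to-state stable in the Euclidean norm and has a bounded solution. Take $w=0$.

(b) The matrix $\sigma$ is constant, and the drift is a stable linear one plus a compactly supported force $\eta_1(q)$. This allows any number of potential wells. For large $\sigma w$, all solutions eventually stay away from the support of $\eta_1$, and their differences then obey a stable linear equation.
\end{remark}

\section{Small-Amplitude Design Procedure}\label{III}
The main result is the following.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. Let $\bar u\ge0$ and $0<\varepsilon<\mu/2$. There is a control law \eqref{law} with $u,\zeta\in C_c^\infty$, with $\zeta=1$ on any prescribed ball, and with
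\[
\|u\|_\infty\le\varepsilon,
\]
that has the following properties.
\begin{itemize}
\item[(i)] For every initial state and input, $\ltop\le-\mu/2+\varepsilon$ almost surely.
\item[(ii)] If \textup{(A4)} also holds, there are $C,c>0$ and a complete metric $\mathbf d$, inducing the Euclidean topology, such that
\begin{equation}\label{iss}
\EE\,\mathbf d(\xi_{a\hu}(t),\xi_{a'\hu'}(t))\le
Ce^{-ct}\,\EE\,\mathbf d(a,a')+C\big(\EE\|\hu-\hu'\|_\infty\big)^{c}.
\end{equation}
In particular, the closed loop is $\delta_\exists$-ISS-M$_k$ for every $k\ge1$, with the metric $\mathbf d^{1/k}$.
\end{itemize}
\end{theorem}

A ball containing the support of $u$ is fixed before its amplitude is chosen. The bound $\varepsilon$ can therefore also be imposed on $G^{-1}u$. The proof uses two lemmas on the \emph{free system}, in which $u=0$ and $\hu=0$.

\subsection{Estimates for the free system}
Let $\mathbf P_x$ be the law of the free solution starting at $x$, and put $\PL=\int\mathbf P_x\dd x$. For a ball $B$, let $H_B$ be the set of paths that visit $B$ during $[0,1]$.

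We use the following consequence of the heat kernel bounds in \cite{DM} and \cite[Theorem 1.1]{CMPZ}. If $\eta$ is Lipschitz and $\sigma\sigma^T$ is bounded, Lipschitz and uniformly positive definite, then the free system without jumps has a transition density bounded by $Ct^{-2n}$ for $0<t\le1$, uniformly in both endpoints.

\begin{lemma}\label{free}
Assume \textup{(A1)} and let $B$ be a ball.
\begin{itemize}
\item[(a)] Under $\PL$, the density of $\xi_t$ is at most $C$ for $t\le2$. Under every $\mathbf P_x$, the law of $(\xi_{1+t})_{t\ge0}$ is at most $C\,\PL$.
\item[(b)] $\PL(H_B)<\infty$.
\item[(c)] For all $i$ and all $f\in C_c^\infty(B)$ with $\|f\|_\infty\le1$,
\[
\int_{H_B}\exp\Big(\sup_{t\le1}\Big|\int_0^t\partial_{p_i}f(\xi_s)\dd s\Big|\Big)\dd\PL\le C_B .
\]
\end{itemize}
\end{lemma}

The constant in (c) does not depend on any derivative of $f$.

\begin{proof}
(a) By \eqref{det}, the flow over a time $t$ multiplies the supremum of a density by at most $e^{Ct}$. This proves the first claim. For the second, condition on $P$. If there are $\nu$ jumps in $[0,1]$, some interval of length at least $1/(\nu+1)$ contains none. At its end the density is at most $C(\nu+1)^{2n}$, and the subsequent flow, which is independent, increases this bound by a constant factor only. Averaging over $P$ bounds the density of $\xi_1$, and the Markov property gives the claim.

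(b) Let $B'$ be a larger concentric ball. For some $t_0\in(0,1]$, a solution starting in $\overline B$ stays in $B'$ for a time $t_0$ with probability at least $1/2$. By the strong Markov property and (a),
\[
\tfrac12t_0\,\PL(H_B)\le\int_0^2\PL(\xi_t\in B')\dd t<\infty .
\]

(c) Put $F=f\,(\sigma\sigma^T)^{-1}e_i$. Since $\sigma$ depends only on $q$, which has finite variation,
\begin{equation}\label{cov}
\sum_j[F_j(\xi),p_j]_t=\int_0^t\partial_{p_i}f(\xi_s)\dd s+J_t,\qquad
J_t=\sum_{s\le t}\big(F(\xi_s)-F(\xi_{s-})\big)^T(p_s-p_{s-}).
\end{equation}
By the pathwise form \eqref{pathwise}, the reversed path $\check\xi_t=\xi_{(1-t)-}$ is obtained by starting at $\xi_1$ the flow of
\[
\dd\check q=-\check p\dd t,\qquad
\dd\check p=-\eta(\check\xi)\dd t+\sigma(\check q)\dd\check W_t-\rho(\check q)\dd\check P_t ,
\]
where $\check W_t=W_{1-t}-W_1$ and $\check P_t=P_1-P_{(1-t)-}$. For each realization of the noise, change variables from $x$ to $\xi_1$ and use \eqref{det}. This shows that the image of $\PL$ under reversal is at most $C$ times the analogous measure for the reversed equation. The proof of (b) applies to that measure too, and $H_B$ is invariant under reversal up to a null set.

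Let $I_t=\int_0^tF(\xi_{s-})^T\dd p_s$, and define $\check I$ from $\check\xi$ in the same way. The covariation in \eqref{cov} is the limit of right-endpoint minus left-endpoint Riemann sums. For rational $t$ it thus equals $\check I_{1-t}-\check I_1-I_t$ almost everywhere. Consequently,
\[
\sup_{t\le1}\Big|\int_0^t\partial_{p_i}f(\xi_s)\dd s\Big|\le\sup|I|+2\sup|\check I|+\sup|J| .
\]
The processes $I$ and $J$ vanish before the path enters $B$. Their drift, diffusion and jump coefficients are bounded by $C_B$, because $F$ is bounded and supported in $B$. The strong Markov property at the entrance time and (b) therefore bound every exponential moment of $\sup|I|$ and $\sup|J|$ on $H_B$. The same argument for the reversed equation treats $\check I$. H\"older's inequality completes the proof.
\end{proof}

\subsection{A sawtooth whose edges are avoided}
The next lemma provides an arbitrarily small function whose position derivative equals one along the whole of most trajectories.

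\begin{lemma}\label{saw}
Assume \textup{(A1)}. Let $B$ be a ball, $i\in\{1,\dots,n\}$ and $h\in(0,1]$. There is a smooth $g_i:\R^2\to[0,h]$, which is $h$-periodic in its first argument and satisfies $\partial_1g_i\le1$, such that
\[
\PL\Big(H_B\cap\big\{\partial_1g_i(q_i(t),p_i(t))\ne1\text{ for some }t\in[0,1]\big\}\Big)\le h .
\]
\end{lemma}

\begin{proof}
Write $q_t,p_t$ for the $i$-th coordinates. Then $\dot q=p$. By (A1) and the occupation times formula, the occupation measure of $p$ has no atoms, for almost every path. Draw a path from the normalized restriction of $\PL$ to $H_B$, draw $y$ independently and uniformly from $\mathbb T=\R/h\mathbb Z$, and let $\mathsf E$ denote the expectation.

A \emph{phase} is a function $\phi:\R\to\R$ that is constant on each dyadic interval of some generation. Define
\[
N_\phi(y)=\#\{t\in[0,1]:\ q_t-\phi(p_t)=y \bmod h\},
\]
and let $N_{\phi,I}(y)$ count only the times at which $p_t$ belongs to the interval $I$. These functions count sections of Borel sets and so are universally measurable. The area formula gives
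\begin{equation}\label{area}
\int_{\mathbb T}N_{\phi,I}(y)\dd y=\int_0^1\mathbf 1_{\{p_t\in I\}}|p_t|\dd t .
\end{equation}
In particular, $N_\phi\in L^1(\mathbb T)$ for each path. For $z\in[0,1)$ put $\Psi(z)=\sup_\phi\mathsf E\,z^{N_\phi(y)}$, where $0^0=1$. We claim that
\begin{equation}\label{branch}
\Psi(z)\ge\Psi(e^{z-1}).
\end{equation}

Fix a phase $\phi$ and $\theta\in(0,h)$. On each dyadic interval $I$ of a fine generation set $\phi'=\phi+\vartheta_I$, where the $\vartheta_I$ are independent and uniform on $[0,\theta]$. For a fixed path and a fixed $y$,
\[
N_{\phi'}(y)=\sum_IN_{\phi,I}(y+\vartheta_I)
\]
is a finite sum of independent variables. By \eqref{area}, their means $\pi_I$ satisfy
\[
\pi_I\le\frac1\theta\int_0^1\mathbf 1_{\{p_t\in I\}}|p_t|\dd t,\qquad
\sum_I\pi_I=\overline N(y):=\frac1\theta\int_0^\theta N_\phi(y+s)\dd s .
\]
Since the occupation measure has no atoms, $\max_I\pi_I\to0$ as the generation increases. For integers $j\ge0$ one has $z^j\ge1-(1-z)j$. Once all $\pi_I\le1$, the mean of $z^{N_{\phi'}(y)}$ over the $\vartheta_I$ is therefore at least
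\[
\prod_I\big(1-(1-z)\pi_I\big),
\]
and this product tends to $e^{-(1-z)\overline N(y)}$. Every $\phi'$ is a phase, so Fubini's theorem and Fatou's lemma give $\Psi(z)\ge\mathsf E\,e^{-(1-z)\overline N(y)}$. As $\theta\to0$, we have $\overline N\to N_\phi$ almost everywhere. Passing to this limit and taking the supremum over $\phi$ proves \eqref{branch}.

The sequence $z_0=0$, $z_{j+1}=e^{z_j-1}$ increases to $1$; this is the extinction of the critical Poisson branching process. Using the zero phase, we obtain
\[
\Psi(0)\ge\Psi(z_j)\ge\mathsf E\,z_j^{N_0(y)}\longrightarrow1 .
\]
Thus, for any $\delta>0$, some phase $\phi$ has $N_\phi(y)\ne0$ with probability less than $\delta$.

Let $I$ run over the dyadic intervals defining this phase, and consider the closed set
\[
E_y=\bigcup_I\big(y+\phi(I)+h\mathbb Z\big)\times\overline I .
\]
Suppose that the closure of the range of the path meets $E_y$ although $N_\phi(y)=0$. The meeting must then occur at a time when $p$ jumps or equals a dyadic endpoint. Such times form a null set, and so does their image under the Lipschitz function $q$. Hence this happens only for a null set of $y$. We can therefore fix $y$ so that the closure of the range meets $E_y$ with probability less than $\delta$. That closure is compact, so the same is true for the $\delta'$-neighborhood of $E_y$ when $\delta'$ is small.

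Let $g^0(q,p)\in[0,h)$ be the remainder of $q-\phi(p)-y$ modulo $h$. The distribution $1-\partial_1g^0$ is a nonnegative measure carried by $E_y$. Take $\delta=h/\PL(H_B)$, and let $g_i$ be a mollification of $g^0$ at a scale smaller than $\delta'$.
\end{proof}

\subsection{Construction of the controller}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the control law.}
Fix a smooth $\chi:\R^{2n}\to[0,1]$ that equals $1$ on $B_1$ and is supported in $B_2$. For $x=(q,p)$ set
\begin{equation}\label{u}
\begin{split}
u(x)&=-\omega^2\chi(x/R)\,\big(g_i(q_i,p_i)\big)_{i=1}^n
-\omega_*^2\,\chi\Big(\frac{q-q^*}{\ell},p\Big)(q-q^*),\\
\zeta(x)&=\chi(x/R').
\end{split}
\end{equation}
We call the first term of $u$ the \emph{sawtooth} and the second the \emph{trap}. If (A4) is not assumed, omit the trap and take $B=B_{2R}$ below. The parameters are chosen in the following order.
\begin{enumerate}
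\item The numbers $\omega\ge\max\{1,\mu\}$ and $R\ge1$ are specified at the end of Step 2. They depend only on the system, $\bar u$ and $\varepsilon$.
\item By \eqref{moment}, choose $R_1$ so that solutions from any bounded set lie in $B_{R_1}$ with probability at least $3/4$ at all sufficiently large times. Take $R_2$ from (A4).
\item Choose $x^*=(q^*,0)$ with $\|q^*\|\ge\max\{2R,R_2\}+4$, and put $B=B_{\|q^*\|+3}$. Choose $R'$ so that $\zeta=1$ on $B$ and on the prescribed ball, and $\bar u\|\nabla\zeta\|_\infty\le1/\omega$.
\item The number $\omega_*$ is specified in Step 4. It does not depend on $\ell$ or $h$.
\item Choose $\ell\le1$ small and then $h\le1$ small, and take the $g_i$ from Lemma \ref{saw}.
\end{enumerate}
The support of $u$ lies in $B$. As $(\ell,h)\to0$, both $u$ and the off-diagonal part of $\partial_pu$ tend to zero uniformly. We require $\|u\|_\infty\le\min\{\varepsilon,1/12\}$ and that this off-diagonal part have norm at most $1/\omega$.

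\emph{Step 2: contraction of tangent vectors.}
Define $S$ by $\partial_qu=-\omega^2\chi(x/R)I_n+S$. For $t\in[1,2]$ put
\[
A_i(t)=\int_1^t\partial_{p_i}u_i(\xi_s)\dd s,\quad
\Phi_t=\diag(e^{A_i(t)}),\quad
\Lambda_t=\Big(1+\int_1^t\|S(\xi_s)\|\dd s\Big)^{1/2},
\]
and let $A=\max_{i,t}|A_i(t)|$ and $\Theta=\Lambda_2e^{2A}-1$. We first show that
\begin{equation}\label{theta}
\EE\,\Theta\to0\quad\text{as }(\ell,h)\to0,\text{ uniformly in the initial state and the input.}
\end{equation}

Write $S=S_1+S_2$, where $S_1=\omega^2\chi(x/R)\diag(1-\partial_1g_i)$. Each $1-\partial_1g_i$ is nonnegative and has mean one over a period, so $S_1$ is bounded in $L^1(\R^{2n})$. The remainder comes from the derivative of $\chi(x/R)$ and from the trap, and $\|S_2\|_{L^1}=O(h+\ell^n)$.

Work first under the free law $\mathbf P_x$, with expectation $\mathbf E_x$. Lemma \ref{free}(a) gives $\mathbf E_x\Lambda_2^2\le C$ and $\mathbf E_x\int_1^2\|S_2(\xi_t)\|\dd t\to0$. Together with Lemma \ref{saw}, it also shows that $S_1(\xi_t)$ vanishes throughout $[1,2]$ except with probability $O(h)$. Thus $\Lambda_2\to1$ in probability. Lemma \ref{free}(a,c) gives $\mathbf E_xe^{A/\|u\|_\infty}\le C$. Hence $\Theta\to0$ in probability, and
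\[
\mathbf E_x(1+\Theta)^{3/2}\le(\mathbf E_x\Lambda_2^2)^{3/4}(\mathbf E_xe^{12A})^{1/4}\le C .
\]
All of this is uniform in $x$, so $\sup_x\mathbf E_x\Theta^{4/3}\to0$. The closed loop is obtained from the free system by the uniformly bounded Girsanov drift $\sigma^+(u+\zeta\hu)$. Therefore
\begin{equation}\label{girsanov}
\EE\,Y\le C\,(\mathbf E_xY^{4/3})^{3/4}
\end{equation}
for every nonnegative functional $Y$ of the path on $[0,2]$. This proves \eqref{theta}.

We measure tangent vectors in the norm
\[
\|v\|_\omega^2=\omega^2\|v^q\|^2+\|v^p\|^2+\mu\,(v^q)^Tv^p .
\]
To remove the diagonal of $\partial_pu$ from the tangent equation, set $z=\Phi^{-1}v^p$. With $\bar\chi=\chi(\xi_t/R)$, we have $\dot v^q=\Phi z$ and
\[
\dd z=\Phi^{-1}\Big(\big[(-\omega^2\bar\chi I_n+S+K_1)v^q+K_2\Phi z\big]\dd t
+\partial_q\sigma[v^q]\dd W_t+\partial_q\rho[v^q]\dd P_t\Big),
\]
where $\|K_1-\partial_q\eta\|\le1/\omega$ and $\|K_2-\partial_p\eta\|\le2/\omega$. Put
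\[
y=\omega\Lambda v^q,\qquad\cN=\|y\|^2+\|z\|^2,\qquad\cQ=\cN+\mu\,(v^q)^Tz .
\]
Then $|\cQ-\cN|\le\mu\cN/(2\omega)\le\cN/2$. Each of the quantities
\[
\|\Phi^{\pm1}-I_n\|,\qquad\|(\Lambda\Phi)^{\pm1}-I_n\|,\qquad e^{2A}-1,\qquad e^A(\Lambda_2-1)
\]
is at most $\Theta$, and $\|\Phi^{-1}K_2\Phi-K_2\|\le\Theta\|K_2\|$.

From here through \eqref{unit}, constants depend only on the system. The It\^o drift of $\cQ$, including the jump compensator, contains the following three groups of terms:
\begin{align*}
2\omega\,y^T(\Lambda\Phi-\bar\chi\Lambda^{-1}\Phi^{-1})z&\le\omega(1-\bar\chi+2\Theta)\,\cN,\\
2z^T\Phi^{-1}K_2\Phi z+\mu z^T\Phi z-\mu\bar\chi\Lambda^{-2}y^T\Phi^{-1}y
&\le\big(-\mu+C(\omega^{-1}+1-\bar\chi+\Theta)\big)\cN,\\
2\dot\Lambda\Lambda^{-1}\|y\|^2+(2z+\mu v^q)^T\Phi^{-1}Sv^q&\le Ce^A\dot\Lambda\,\cN .
\end{align*}
The second line uses (A2), and the third uses $\|S\|=2\Lambda\dot\Lambda$. The remaining terms are $\mu(v^q)^T\Phi^{-1}K_2\Phi z$ and those involving $K_1$, $\partial_q\sigma$ or $\partial_q\rho$. Each has a factor $v^q$, and $\|v^q\|\le\|y\|/\omega$, so their sum is at most $Ce^{2A}\cN/\omega$. Altogether, the drift of $\cQ$ is at most
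\begin{equation}\label{drift}
\big(-\mu+C/\omega+C\omega(1-\bar\chi+\Theta)+Ce^A\dot\Lambda\big)\cQ .
\end{equation}

By concavity of the logarithm, the drift of $\log\cQ$ is at most the bracket in \eqref{drift}. The martingale part of $\log\cQ$ has bounded coefficients for each fixed $u$, so it has mean zero. Moreover, $\int_1^2e^A\dot\Lambda\dd t\le\Theta$, while $\cQ_1=\|v_1\|_\omega^2$ and $\|v_2\|_\omega^2\le(1+C\Theta)\cQ_2$. We conclude that
\begin{equation}\label{unit}
\EE\log\frac{\|v_2\|_\omega}{\|v_1\|_\omega}\le
-\frac\mu2+\frac{C_0}\omega+C_0\omega\Big(\int_1^2\PP(\|\xi_t\|\ge R)\dd t+\EE\,\Theta\Big).
\end{equation}

By \eqref{moment}, $\PP(\|\xi_t\|\ge R)\le C/R^2+\min\{1,Ce^{-ct}\br x^2\}$. Choose $\omega$ with $C_0/\omega\le\varepsilon/6$, and then $R$ with $C_0\omega C/R^2\le\varepsilon/6$. By \eqref{theta}, also $C_0\omega\,\EE\,\Theta\le\varepsilon/6$ for all small $\ell$ and $h$. Apply \eqref{unit} to each interval $[j,j+1]$ with $j\ge1$, restarting at time $j-1$. The interval $[0,1]$ costs a constant that depends on $u$. For integers $T\ge1$ this yields
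\begin{equation}\label{log}
\EE\log\frac{\|v_T\|}{\|v_0\|}\le-\frac{\mu-\varepsilon}2\,T+C+C\min\{T,\log\br x\}.
\end{equation}
From now on, constants may depend on the control law unless stated otherwise.

\emph{Step 3: small moments and proof of} (i).
Jensen's inequality and \eqref{moment} give
\[
\EE\log\big(\br{\xi_T}/\br x\big)\le C-c\min\{T,\log\br x\}.
\]
In view of \eqref{log}, we can choose $m\ge1$ and then an integer $T$ so that
\[
Z_t=\log\frac{\br{\xi_t}^m\|v_t\|}{\br x^m\|v_0\|}
\quad\text{satisfies}\quad
\EE Z_T\le-\Big(\frac\mu2-\frac{3\varepsilon}4\Big)T
\]
for all $x$ and $v_0$. The exponential moments of $|Z_T|$ are uniformly bounded. For a sufficiently small $\alpha\in(0,1/m]$, therefore,
\[
\EE e^{\alpha Z_T}\le1+\alpha\EE Z_T+C\alpha^2\le e^{-\alpha(\mu/2-\varepsilon)T}.
\]
Iteration gives
\begin{equation}\label{small}
\EE\sup_{s\in[t,t+1]}\br{\xi_s}^{m\alpha}\|v_s\|^\alpha\le
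Ce^{-\alpha(\mu/2-\varepsilon)t}\br x^{m\alpha}\|v_0\|^\alpha .
\end{equation}
Part (i) follows from the Borel--Cantelli lemma, applied to a basis of vectors $v_0$.

\emph{Step 4: bringing two trajectories together.}
We show that, for suitable $\omega_*$ and sufficiently small $h$, the closed loop has the following property.
\begin{itemize}
\item[($*$)] For all $K,\delta>0$ and every sufficiently large $t$, there is $c>0$ such that two solutions starting in $B_K$ with a common input both lie within $\delta$ of $x^*$ at time $t$ with probability at least $c$.
\end{itemize}

For $x\in\overline B_{R_2+1}$, let $\bar q$ be the cubic on $[0,1]$ for which $\bar x=(\bar q,\dot{\bar q})$ runs from $x$ to $x^*$. Put $\bar q=q^*$ afterwards. Then $\bar x$ solves \eqref{ode} with
\[
w=\sigma^+(\bar q)\big(\ddot{\bar q}-\eta(\bar x)-u(\bar x)-\zeta(\bar x)\hu\big).
\]
Since $\|u\|_\infty\le1$, we have $\|w\|_\infty\le\bar w$ for a constant $\bar w$ independent of $\omega_*$, $\ell$ and $h$. Let $\bar x'$ solve \eqref{ode} from $x'$ with the same $w$, and put $e=\bar x'-\bar x$.

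For $t\ge1$, and as long as $\|e\|\le\ell$, we have $u(\bar x')=-\omega_*^2e^q$ and $\zeta(\bar x')=1$. Hence
\[
\dot e^q=e^p,\qquad\dot e^p=(-\omega_*^2I_n+K_1)e^q+K_2e^p ,
\]
where now $\|K_1\|$ is bounded in terms of the system and $\bar w$, and $K_2$ is an average of values of $\partial_p\eta$. Repeat the computation of \eqref{drift} with $\Phi=I_n$ and $\Lambda=\bar\chi=1$. It shows that $\frac{\mathrm d}{\mathrm dt}\|e\|_{\omega_*}^2\le-\frac\mu2\|e\|_{\omega_*}^2$ for a sufficiently large $\omega_*\ge\max\{1,\mu\}$, which we now fix. Since $\|e\|^2\le2\|e\|_{\omega_*}^2$, the condition $\|e(1)\|_{\omega_*}\le\ell/2$ implies exponential convergence of $\bar x'$ to $x^*$.

The sawtooth has amplitude $O(h)$. The rest of the vector field in \eqref{ode}, including the trap, has a Lipschitz constant independent of $\ell$ and $h$. Thus
\[
\|e(1)\|_{\omega_*}\le C_1(\|x-x'\|+h),
\]
with $C_1\ge1$ independent of $\ell$ and $h$. Put $\ell'=\ell/(8C_1)$ and require $h\le\ell'$. Call a pair in $\overline B_{R_2+1}$ \emph{close} if its distance is at most $3\ell'$. By Lemma \ref{support}, for each $\delta$ there is $T_2$ with the following property: for every $t\ge T_2$, the solutions from a close pair both stay within $\delta$ of $x^*$ throughout $[T_2,t]$ with probability bounded below.

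Next apply (A4) with the distance $\ell'$, obtaining $T_1$ and $c_1$. Adding only the sawtooth to the system without feedback changes its solutions on $[0,T_1]$ by $O(h)$, in the $L^2$ norm of the supremum. This follows from Gronwall's inequality and uses only the amplitude of the sawtooth. On $B_{R_2+1}$ the trap vanishes and $\zeta=1$, so there the modified system coincides with the closed loop. For small $h$, a closed-loop pair starting in $B_{R_1}$ therefore becomes close before time $T_1$ with probability at least $c_1/2$. This is the last restriction on $h$.

Finally, a pair starting in $B_K$ lies in $B_{R_1}$ at some time $T_0=T_0(K)$ with probability at least $1/2$. Concatenating the three stages proves ($*$) for $t\ge T_0+T_1+T_2$.

\emph{Step 5: global contraction for a common input.}
Define
\[
\cW(x,x')=\br x^{m\alpha}+\br{x'}^{m\alpha},\qquad
\cD(x,x')=\cW(x,x')\min\{1,\|x-x'\|\}^\alpha .
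\]
A subscript $t$ will denote evaluation at $(\xi_t,\xi'_t)$. For $d=\|x-x'\|\le1$, the estimates \eqref{moment}, \eqref{taylor}, \eqref{small} and the Cauchy--Schwarz inequality give
\[
\EE\big[\br{\xi_T}^{m\alpha}\|\xi_T-\xi'_T\|^\alpha\big]\le
\big(Ce^{-cT}+C_Td^\alpha\big)\br x^{m\alpha}d^\alpha .
\]
The same holds with $x$ and $x'$ exchanged. Using \eqref{moment} once more, we can fix $T$, $d_0\in(0,1)$ and $C_2$ such that
\begin{equation}\label{harris}
\EE\cW_T\le\tfrac14\cW_0+C_2,\qquad\text{and}\qquad
\EE\cD_T\le\tfrac12\cD_0\ \text{ if }\|x-x'\|\le d_0 .
\end{equation}
Put $d_1=d_0^\alpha/2$. By ($*$), there are an integer $N\ge1$ and $c_2\in(0,1]$ such that $\PP(\cD_{NT}\le d_1/2)\ge c_2$ whenever $\cW_0\le8C_2$. Choose $\theta\in(0,1]$ with $(1+\theta C_2)^N\le3/2$ and $8\theta C_2\le c_2$, and define
\[
V=\min\{\cD/d_1,\ 1+\theta\cW\},\qquad\text{so that}\qquad\theta\cD\le V\le\cD/d_1 .
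\]

If $V_0=\cD_0/d_1$, then $\cD_0\le2d_1\cW_0$, so $\|x-x'\|\le d_0$ and $\EE V_T\le V_0/2$ by \eqref{harris}. Otherwise \eqref{harris} gives $\EE V_T\le(1+\theta C_2)V_0$. Also $\EE\cW_{NT}\le\cW_0/4+2C_2$. There are three cases.
\begin{itemize}
\item If $V_0=\cD_0/d_1$, then $\EE V_{NT}\le\frac12(1+\theta C_2)^{N-1}V_0\le\frac34V_0$.
\item If $V_0=1+\theta\cW_0$ and $\cW_0\le8C_2$, then $V_{NT}\le1/2$ with probability at least $c_2$. Hence
\[
\EE V_{NT}\le1-c_2/2+\theta(\cW_0/4+2C_2)\le(1-c_2/4)V_0 .
\]
\item If $V_0=1+\theta\cW_0$ and $\cW_0>8C_2$, then
\[
\EE V_{NT}\le1+\frac{\theta\cW_0}2\le\frac{1+4\theta C_2}{1+8\theta C_2}\,V_0 .
\]
\end{itemize}
Thus $V$ contracts by a fixed factor in time $NT$. For $t\le NT$, \eqref{moment} and \eqref{taylor} give $\EE\cD_t\le C\cD_0$. It follows that
\begin{equation}\label{global}
\EE\cD_t\le Ce^{-ct}\cD_0\qquad(t\ge0).
\end{equation}

\emph{Step 6: the metric and proof of} (ii).
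Let $f_x(z)=\br x^m\max\{0,1-\|z-x\|\}$ and define
\[
\mathbf d(x,x')=\|f_x-f_{x'}\|_\infty^\alpha .
\]
If $\br x\ge\br{x'}$, then $\|f_x-f_{x'}\|_\infty$ lies between $1$ and $m+1$ times $\br x^m\min\{1,\|x-x'\|\}$. For the lower bound evaluate at $z=x$, and for the upper bound use the mean value theorem. Hence $\mathbf d$ is a metric comparable to $\cD$. In particular, it is complete and induces the Euclidean topology. By \eqref{global}, fix a new $T$ such that $\EE\,\mathbf d(\xi_T,\xi'_T)\le\mathbf d(x,x')/2$ for a common input.

Now let $\xi$ and $\xi'$ start at the same point $x$ with different inputs, and put $\Delta=\|\hu-\hu'\|_\infty\le2\bar u$. For $s\le T$, the exponential moments of $\log(\br{\xi_s}/\br x)$ give $\PP(\zeta(\xi_s)\ne0)\le C\br x^{-4m}$. By the inequalities of Gronwall and Cauchy--Schwarz, for $t\le T$,
\[
\EE\|\xi_t-\xi'_t\|^2\le C\int_0^T\EE\big[\zeta(\xi_s)^2\Delta^2\big]\dd s\le C\br x^{-2m}(\EE\Delta)^{1/2}.
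\]
Consequently,
\begin{equation}\label{gain}
\EE\,\mathbf d(\xi_t,\xi'_t)\le C\br x^{m\alpha}\big(\EE\|\xi_t-\xi'_t\|^2\big)^{\alpha/2}\le C(\EE\Delta)^{\alpha/4}.
\end{equation}

Let $D(t)$ be the left side of \eqref{iss}. At time $jT$, start a third solution from the state $\xi_{a'\hu'}(jT)$ with the input $\hu$. The triangle inequality, the conditional form of \eqref{gain} and Jensen's inequality give
\[
D((j+1)T)\le\tfrac12D(jT)+C(\EE\Delta)^{\alpha/4}.
\]
At intermediate times the same bound holds with a constant in place of $1/2$. Iterating, and recalling that $\Delta$ is bounded, proves \eqref{iss}. Finally, $\mathbf d^{1/k}$ is a metric and $\EE\Delta\le(\EE\Delta^k)^{1/k}$. Definition \ref{defISS} therefore holds with $\beta(y,t)=Ce^{-ct}y$ and $\gamma(y)=Cy^{c/k}$.
\end{proof}

Small feedback can thus imitate an arbitrarily stiff spring. The next corollary shows that it cannot imitate a damper.

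\begin{corollary}\label{sharp}
Assume \textup{(A1)}, $\partial_p\eta=-\mu I_n$ and $\hu=0$. For every ball $B$ and every $u\in C_c^\infty(B)$ with $\|u\|_\infty\le1$,
\[
\ltop\ge-\mu/2-C_B\|u\|_\infty\quad\text{almost surely.}
\]
\end{corollary}

\begin{proof}
Let $Y_j=\int_j^{j+1}\Tr\partial_pu(\xi_s)\dd s$. Lemma \ref{free} and \eqref{girsanov} give $\EE[\,|Y_j|\mid\mathcal F_{j-1}]\le C_B\|u\|_\infty$. The variables $Y_j-\EE[Y_j\mid\mathcal F_{j-1}]$ are bounded martingale differences along even $j$ and along odd $j$, so their averages tend to zero almost surely. By \eqref{det},
\[
\liminf_{t\to\infty}t^{-1}\log\det\partial_x\xi_t\ge-n\mu-C_B\|u\|_\infty .
\]
The claim follows from $\|\partial_x\xi_t\|^{2n}\ge\det\partial_x\xi_t$.
\end{proof}

\begin{remark}\label{euclid}
The convergence is also visible in the Euclidean norm. If $\rho$ is bounded, then (A3), applied to powers of $U$, bounds all moments of the solutions uniformly in time. Use $d^k\le\min\{1,d\}^{\alpha/2}(1+d^k)$, the Cauchy--Schwarz inequality and \eqref{global}. In the setting of Theorem \ref{main}(ii), for a common input and every $k\ge1$, this gives
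\[
\EE\|\xi_{x\hu}(t)-\xi_{x'\hu}(t)\|^k\le C_{k,x,x'}e^{-ct}.
\]
The compact support of $\zeta$ is used only to make \eqref{gain} uniform in $x$. With $\zeta=1$ the same proof applies, except that the last term of \eqref{iss} acquires the factor $(\EE\br{a'}^2)^{1/2}$.
\end{remark}

\begin{remark}
Theorem \ref{main} is an existence result. The feedback has large derivatives and relies on exact state measurement, and we give no useful bounds on $C$ and $c$. On any fixed time interval the controlled trajectories converge to the uncontrolled ones as $\|u\|_\infty\to0$. For a chaotic system, a small amplitude is therefore paid for by a long transient.
\end{remark}

\section{Case Study}\label{IV}
Consider a rigid pendulum that moves in a horizontal plane and is held by a critically damped torsion spring. Its pivot is shaken isotropically, as in the example of \cite{JZ}, and it receives impulsive torques at Poisson times. In normalized units,
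\begin{equation}\label{pend}
\dd q=p\dd t,\qquad
\dd p=(-q-2p+\upsilon)\dd t+\sigma_0(\cos q\dd W^1_t+\sin q\dd W^2_t)+\rho_0\dd P_t ,
\end{equation}
with constants $\sigma_0>0$ and $\rho_0$. Assumptions (A1)--(A3) hold with $\mu=2$, and (A4) holds by Remark \ref{check}(a).

Without feedback, the tangent equation is
\begin{equation}\label{tangent}
\dd v^q=v^p\dd t,\qquad\dd v^p=(-v^q-2v^p)\dd t+\sigma_0v^q\dd\widehat W_t ,
\end{equation}
where $\dd\widehat W=-\sin q\dd W^1+\cos q\dd W^2$ defines a standard Brownian motion. The function $y=e^tv^q$ satisfies $\dd\dot y=\sigma_0y\dd\widehat W$. For $\sigma_0=1$, this equation has the top exponent
\[
\gamma_0=\frac{\pi}{2^{1/3}\,3^{1/6}\,\Gamma(1/3)^2}\approx0.289;
\]
see \cite{AX} and \cite[Section 3.1]{Baxendale}. Rescaling time shows that \eqref{tangent} has the exponent
\[
\lambda_0=-1+\gamma_0\sigma_0^{2/3}.
\]
For instance, $\lambda_0\approx1.6$ when $\sigma_0=27$, and $\lambda_0\to\infty$ as the shaking grows. Nevertheless, for every $\sigma_0$ and every $\varepsilon\in(0,1)$, a feedback torque of amplitude at most $\varepsilon$ brings the exponent down to at most $-1+\varepsilon$. The closed loop is $\delta_\exists$-ISS-M$_k$ for all $k$. By Remark \ref{euclid}, its trajectories converge to each other exponentially in every Euclidean moment.

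The situation changes as soon as the position is noisy too.

\begin{proposition}\label{elliptic}
In \eqref{pend}, let $\rho_0=0$ and $\upsilon=u(q,p)$. Replace the first equation by $\dd q=p\dd t+\varsigma\dd W^0_t$, where $\varsigma>0$ and $W^0$ is an independent Brownian motion. There are $\varepsilon_0,C>0$, depending only on $\varsigma$ and $\sigma_0$, such that every $u\in C_c^\infty$ with $\|u\|_\infty\le\varepsilon_0$ satisfies
\[
\liminf_{t\to\infty}t^{-1}\EE\log\|v_t\|\ge\lambda_0-C\|u\|_\infty .
\]
In particular, if $\lambda_0>0$, no such feedback of sufficiently small amplitude makes $\ltop$ almost surely negative.
\end{proposition}

\begin{proof}
We use Zvonkin's transformation \cite{Zvonkin}. Let $\mathcal A=\frac12(\varsigma^2\partial_q^2+\sigma_0^2\partial_p^2)$. The operator $(1-\mathcal A)^{-1}$ is bounded from $L^\infty$ to $C_b^1$. For small $\|u\|_\infty$, the contraction principle therefore gives a solution of
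\[
\psi-\mathcal A\psi=u\,(1+\partial_p\psi).
\]
By elliptic regularity, $\psi$ is smooth with bounded derivatives. The interior $W^{2,4}$ estimate gives
\[
\|\psi\|_{C^1}+\sup_x\|\nabla^2\psi\|_{L^4(x+B_1)}\le C\|u\|_\infty .
\]
Put $e_t=\|u\|_\infty+\|\nabla^2\psi(\xi_t)\|$. Without feedback, $\xi$ has the law of a nondegenerate Ornstein--Uhlenbeck process. Its Gaussian transition density and Girsanov's theorem on $[t-1,t]$ give $\EE e_t^2\le C\|u\|_\infty^2$ for $t\ge1$.

With $f_0=(p,-q-2p)$, It\^o's formula yields
\[
\dd(p+\psi)=(-q-2p+\psi+f_0^T\nabla\psi)\dd t+(1+\partial_p\psi)\sigma(q)\dd W_t+\varsigma\,\partial_q\psi\dd W^0_t .
\]
Differentiate with respect to the initial state. The vector $\tilde v=(v^q,v^p+\nabla\psi^Tv)$ is comparable to $v$ in norm. It satisfies \eqref{tangent} up to errors of size at most $Ce_t\br{\xi_t}\|\tilde v\|$ in the drift and $Ce_t\|\tilde v\|$ in the diffusion.

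The drift and the noise of \eqref{tangent} induce vector fields on the projective line with no common zero. Under this condition there is a smooth function $\varphi$ on the projective line such that the generator of \eqref{tangent} maps $L(v)=\log\|v\|+\varphi(v/\|v\|)$ to the constant $\lambda_0$ \cite{AOP}. The drift of $L(\tilde v_t)$ is then at least $\lambda_0-C(e_t\br{\xi_t}+e_t^2)$. Taking expectations and using \eqref{moment}, which still holds, proves the inequality. The last assertion follows from Fatou's lemma, since $t^{-1}\log\|v_t\|$ is bounded in $L^2$ for $t\ge1$.
\end{proof}

\section{Conclusion}
For fully actuated stochastic Hamiltonian systems with jumps satisfying (A1)--(A3), smooth static feedback of arbitrarily small amplitude makes the top Lyapunov exponent negative under bounded inputs. With (A4), it also gives incremental input-to-state stability in all moments, for inputs cut off outside a large ball. The construction uses both halves of the Hamiltonian structure. Smooth positions let trajectories avoid the edges of the sawtooth, and rough momenta average out its dependence on the momentum. It remains open whether (A4) follows from the other assumptions, and how fast the transient must grow as the amplitude tends to zero.

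\end{document}
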